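# ESCAPING THE COMPETENCY TRAP BY CONFIDENTIAL ADVICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational learner may abandon an alternative that pays poorly at first but improves with practice. We ask whether a succession of rational learners can escape this trap by sharing experience. The learners have a common prior over bounded learning curves, payoffs have normal noise, and each learner may quit at any trial. For every such prior, we determine the best long-run payoff attainable when a record keeper commits to a rule for sending private messages. It is the full-information payoff, restricted to the trials before the first point at which no possible past makes continuing worthwhile. The number of learners needed is polynomial in the horizon, the accuracy, and two parameters of the prior: the precision needed to recognize a promising start, and the logarithm of the inverse gain from acting on it. Confidentiality can be essential. In a task with three equally likely curves, a late bloomer is almost certain to stay undiscovered for exponentially many learners if they see their predecessors' choices, and forever if they also see the payoffs. With private advice, the bias against it nearly vanishes after polynomially many learners.

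## 1. Introduction

Picture a workshop in which apprentices come and go. The first apprentice takes up a new technique, does badly for a month, and returns to the old one. The second hears of this and gives up sooner. The new technique would have paid off after a year of practice. But nobody has practiced for a year, so the records of the workshop, although complete and accurate, give no hint of it.

This is a collective version of the competency trap (Levitt and March, 1988; Denrell and March, 2001). Denrell and Le Mens (2020) showed that the trap can catch an individual who is Bayesian and farsighted. They mention two ways out. One is irrational persistence, in the tradition of Hirschman (1967) and March (1971). The other is observing what other people choose and earn. They show that access to forgone payoffs can remove the bias for a heuristic learner, and leave the rational case unsettled.

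Information about late trials exists only if somebody has made them. The question is therefore whether self-interested learners can be brought to produce that information, and how many learners it takes. This paper answers the question for arbitrary priors over bounded learning curves with normal noise.

The answer rests on a distinction between two barriers. A *trap* is a kind of early record after which continuing does not pay. A *wall* is a trial at which continuing does not pay after any early record. When predecessors' choices are visible, an easily recognized trap stops almost everyone who meets it (Theorem 1). A wall stops everyone under any system of communication (Theorem 2). Our main result is that walls are the only limit. Private advice brings learners arbitrarily close to the full-information payoff up to the first wall, with a polynomial bound on the number of learners in the sense described above (Theorem 3). Nobody is paid, and nobody holds a false belief.

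The closest earlier work is on incentivized exploration (Kremer, Mansour and Perry, 2014; Che and Hörner, 2018). We borrow two ideas from it: exploration can be hidden among well-founded recommendations (Mansour, Slivkins and Syrgkanis, 2020), and its probability can then grow geometrically (Che and Hörner, 2018; Sellke and Slivkins, 2023). Walls are a counterpart of the unexplorable actions of Mansour et al. (2022). In these papers each agent acts once, and the polynomial bounds of Sellke and Slivkins assume independent priors.

Simchowitz and Slivkins (2024) study agents who act repeatedly in a Markov decision process. Their agents commit to a policy at the outset, and their explicit bound, for independent rewards, is exponential in the size of the process. Our decision problem is narrower, and our guarantee concerns payoffs rather than visits to every state. But our prior is arbitrary, and our learners reconsider after every payoff. That freedom is the main difficulty, because a learner led through a long apprenticeship collects her own evidence against the advice.

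On the negative side, Banihashem, Collina and Slivkins (2026) show that agents who see the whole history fail with positive probability in a stationary two-armed problem. Bahar, Smorodinsky and Tennenholtz (2016) study how visible actions constrain recommendations. Ely and Szydlowski (2020) study an informed principal who leads an agent on, whereas our keeper starts out uninformed.

Section 2 describes the task. Sections 3 and 4 treat traps and walls. Section 5 gives the main theorem, and Section 6 applies it to late bloomers. Sections 7 to 9 discuss limits and implications. The proofs are in the appendices.

## 2. Task

Learners $n=1,2,\dots$ act one after another, each for $T\ge2$ periods. A known alternative pays zero. An unknown alternative has a learning curve $u\in[-1,1]^T$, drawn once from a common prior. Learner $n$'s $i$th trial of it pays $X_{n,i}$, which is $u_i$ plus independent standard normal noise. Competence cannot be transferred, so everyone starts at trial one.

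Learner $n$ makes $\tau_n\in\{0,\dots,T\}$ trials and then switches to the known alternative for good. Write
$$S_k=u_1+\dots+u_k,\qquad V_d=E\Big[\max_{0\le k\le d}S_k\Big].$$
Her expected payoff is $E[S_{\tau_n}]$. A learner who knew the curve would earn $V_T$.

A *keeper* sees all trials and payoffs, but not the curve. A *scheme* is a possibly randomized rule by which the keeper sends the current learner a message before each decision. The scheme is fixed in advance and known to all. A learner knows her position in the sequence, her messages and her own payoffs. She maximizes her expected total payoff and stops when indifferent. This determines behavior, one learner at a time.

**Definition 1.** *A scheme is* open *if each learner is told, before starting, how many trials each predecessor made. It is* transparent *if she is also told their payoffs. Either kind may send any other messages as well.*

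A *plan at $k$* is a stopping rule $\sigma\in\{k+1,\dots,T\}$ that uses only the learner's own payoffs from trial $k+1$ onward. Let $u^k=(u_1,\dots,u_k)$. For $0\le k<T$, define
$$C_k(u^k)=\sup_\sigma E[S_\sigma-S_k\mid u^k].$$
This is the value of pressing on for a learner who has made $k$ trials, knows their expected payoffs exactly, and has no data on later ones.

## 3. Watching Others Need Not Remove the Trap

Let $T=20h$, and suppose three curves are equally likely:

1. Flat: $u_i=1/5$ on every trial.
2. Late Bloomer: $u_i=-1$ on the first $8h$ trials and $u_i=1$ afterwards.
3. Always Poor: $u_i=-1$ on every trial.

Flat and Late Bloomer have the same total, $T/5$. Consider a learner who has made $h$ trials and knows that the curve is not Flat. If she continues but stops by trial $8h$, she loses at least one. Going further costs $7h$ and brings at most $12h$ with probability one half. Hence $C_h\le-1$ in this situation.

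**Definition 2.** *A* trap at $k$ with margin $b\in(0,1]$ *is an event $\mathcal T$, determined by $u^k$, on which $C_k\le-b$. Its* confusability *$\rho$ is the smallest probability of error in guessing whether $\mathcal T$ occurred from one run of $k$ payoffs.*

In the example, "not Flat" is a trap with margin one. The two possible values of $u^h$ are at a distance $\Delta$ with $\Delta^2/8=0.009T$, so $\rho\le e^{-0.009T}$.

**Theorem 1.** *Suppose $\mathcal T$ is a trap at $k$ with margin $b$ and confusability $\rho$. Let $P_N$ be the probability that $\mathcal T$ occurs and one of the first $N$ learners goes beyond trial $k$.*

1. *Under any open scheme, and also without messages, $P_N\le NT\rho/b$.*
2. *Suppose the prior is supported on $\nu$ curves, and the values of $u^k$ inside $\mathcal T$ are at Euclidean distance at least $\Delta>0$ from those outside. Under any transparent scheme, for all $N$,*
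$$P_N\le\frac{\nu T}{b\,(e^{\Delta^2/8}-1)}.$$
3. *Under every scheme, $P_N\le\rho\,(1+T/b)^N$.*

Under an open scheme, the first learner to go beyond $k$ knows that she is the first. Nobody can have good news for her about later trials, so she proceeds only if she fails to recognize the trap. Sharing payoffs makes even this rarer. Part 3 leaves room for geometric growth when she cannot tell whether she is first.

## 4. Some Barriers Withstand Every Scheme

**Definition 3.** *Trial $k\in\{0,\dots,T-1\}$ is a* wall *if $C_k(u^k)\le0$ almost surely. Let $D$ be the first wall, with $D=T$ if there is none.*

**Theorem 2.** *Under every scheme, almost surely no learner goes beyond trial $D$. Every learner's expected payoff is therefore at most $V_D$.*

A wall is a much stronger requirement than a trap. In the example, trial $h$ is not a wall, because continuing pays when the curve is Flat.

## 5. Confidential Advice Overcomes Every Other Barrier

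### 5.1. Model setup

We need to measure how far a trial is from being a wall. Let $Z^k$ be the vector of averages of $m$ independent runs of the first $k$ trials. Define
$$g_k(m)=\sup_\sigma E\Big[\big(E[S_\sigma-S_k\mid Z^k]\big)_+\Big],$$
where $\sigma$ ranges over plans at $k$. This is the gain from one fixed plan that is carried out only when $Z^k$ is encouraging. The quantity $g_0$ does not depend on $m$ and equals the expected payoff of a lone learner.

### 5.2. The full-information payoff up to the first wall is attainable

**Theorem 3.** *Suppose that*

1. *the prior is any distribution on $[-1,1]^T$, and $1\le d\le T$;*
2. *for some integer $m\ge1$ and some $g\in(0,1]$, we have $g_k(m)\ge g$ for all $k<d$.*

*Then for every $\varepsilon\in(0,1)$ there is a scheme under which every learner after the first*
$$N=O\!\left(\frac{T^{19}\,(m+T^2/\varepsilon^2)^3}{\varepsilon^{3}}\,\log^3\frac{T}{g\varepsilon}\right)$$
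*has expected payoff at least $V_d-\varepsilon$. The implied constant is absolute. Moreover, assumption 2 holds for some $m$ and $g$ whenever $d\le D$.*

Together with Theorem 2, this settles the long-run question.

**Corollary 1.** *For every prior on $[-1,1]^T$, the supremum over schemes of $\liminf_n E[S_{\tau_n}]$ equals $V_D$.*

One recognizable good type is enough to remove all walls, however rare or slow the late bloomers are.

**Corollary 2.** *Suppose $g_0>0$. Suppose that with probability $\pi>0$ every $u_i$ is at least $\mu>0$, and that otherwise $u_1\le0$. Then Theorem 3 applies with*
$$d=T,\qquad m=\lceil8\mu^{-2}\log(2/(\pi\mu))\rceil,\qquad g=\min\{g_0,\pi\mu/2\}.$$

### 5.3. How the scheme works

In a first phase, the keeper tells learners to go on but withdraws this advice at random. The withdrawal probabilities are chosen so that, as long as the advice stands, a learner's own payoffs have the same distribution under every curve. She is then right to disregard them.

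Before each trial, the keeper also makes the advice more likely to stand when the records favor continuing. Once she has acted, the keeper cancels this tilt. A different favorable past can thus justify each successive trial.

At the end of this phase the keeper has a good estimate of the curve, but only with exponentially small probability. That probability is almost the same for all curves.

In a second phase, the keeper mixes informed advice with a little uninformed advice, which generates new evidence. The probability of being informed grows geometrically. Learners may still quit early, so the keeper evaluates what they actually do in response to each message. A potential function shows that their deviations do not accumulate.

## 6. The Bias Against Late Bloomers Can Be Removed

Following Denrell and Le Mens (2020), we measure bias by comparing how often two curves with equal totals are *kept*, that is, still chosen in period $T$.

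**Theorem 4.** *Consider the three curves of Section 3, with $T$ a sufficiently large multiple of 20.*

1. *Under any open scheme, or without messages, each of the first $e^{T/200}$ learners keeps Flat with probability $1-O(T^{-1/2})$. The probability that any of them keeps Late Bloomer is exponentially small in $T$.*
2. *Under any transparent scheme, the same statements hold for the entire infinite sequence of learners.*
3. *For every $\varepsilon\in(0,1)$ there is a scheme under which every learner after a number polynomial in $T/\varepsilon$ keeps each of the two curves with probability at least $1-15\varepsilon$.*
4. *Under every scheme, at least of order $T/\log T$ learners are needed before one of them keeps Late Bloomer with probability one half.*

With the same learners, prior and incentives, the bias is nearly total under transparency and nearly absent under suitable confidential advice.

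## 7. Caveat

Theorem 3 is an existence result. The keeper must know the prior and be able to commit, and learners must reason correctly about very rare messages. We make no claim about computational efficiency. The polynomial has high degree and is far from the lower bound in Theorem 4. For some priors, $m$ or $\log(1/g)$ may itself be very large.

The payoff guarantee is an expectation under the prior, so it does not protect curves of negligible probability. The first phase uses normal noise. We have also assumed that learners act in sequence and have equally good known alternatives.

## 8. Beauty, Justice, and Truth

**8.1. Beauty.** Escape from a competency trap is often credited to people who ignore discouraging experience. Here a learner ignores hers because, given the advice, it carries no information. The persistence usually supplied by foolishness is supplied by Bayes' rule.

**8.2. Justice.** Openness is a common remedy for unfair selection. Theorem 4 shows that it can preserve the unequal treatment of two equally productive alternatives. Confidentiality raises its own question of fairness, since a few learners receive advice that the keeper has no grounds for. Each of them, however, is at least as well off in expectation as she would be alone, because she may ignore it.

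**8.3. Truth.** The theory points to a specific piece of information: whether anyone has yet gone further than oneself. The proof of the first part of Theorem 1 uses nothing else about openness. An experiment could hold a source of advice fixed and vary only whether subjects are told the longest run so far.

## 9. Conclusion

In this task, what limits a succession of rational learners is the first trial at which no past could justify continuing. Up to that trial, private advice can bring them arbitrarily close to the payoff they would earn if they knew the curve. Showing them everything can leave them trapped much earlier.

## Appendix A: Proofs of Theorems 1 and 2

We use two consequences of rationality.

- **(R1)** Suppose learner $n$ can observe an event $B\subseteq\{\tau_n>k\}$ when deciding on trial $k+1$. Then $E[(S_{\tau_n}-S_k)1_B]\ge0$, strictly if $P(B)>0$.
- **(R2)** She makes trial $k+1$ whenever some plan at $k$ has positive conditional expected gain, since she can ignore later messages.

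Fix $k$. Let $A_n$ be the event that no predecessor of $n$ goes beyond trial $k$, and let $B_n=A_n\cap\{\tau_n>k\}$. Let $\mathcal H$ be generated by $u^k$, the keeper's randomization, and the noise in the first $k$ trials of all learners.

**Lemma 1.** *We have $B_n\in\mathcal H$. If $B\in\mathcal H$ and $B\subseteq B_n$, then $E[(S_{\tau_n}-S_k)1_B]\le E[C_k1_B]$.*

*Proof.* Until somebody goes beyond trial $k$, all messages and decisions are functions of the variables generating $\mathcal H$. Fix these variables. On $B_n$, learner $n$'s later messages and decisions depend only on her own later payoffs, so she follows a plan at $k$. Given $\mathcal H$, the curve has its conditional law given $u^k$, and her later noise is fresh. Her conditional gain is therefore at most $C_k$. ∎

**Proof of Theorem 2.** Suppose $D<T$ and take $k=D$. If $P(A_n)=1$, Lemma 1 gives $E[(S_{\tau_n}-S_D)1_{\{\tau_n>D\}}]\le0$. By (R1), $P(\tau_n>D)=0$. Induction on $n$ completes the proof. ∎

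**Proof of Theorem 1.** Note that $P_N=\sum_{n\le N}P(B_n\cap\mathcal T)$. Let $G$ be an event that learner $n$ can observe after $k$ trials, read as a guess that $\mathcal T$ occurred.

Under an open scheme she can observe $B_n\cap G$. By (R1) and Lemma 1,
$$0\le-b\,P(B_n\cap G\cap\mathcal T)+T\,P(B_n\cap G\setminus\mathcal T).$$
Since $T/b\ge1$, it follows that
$$P(B_n\cap\mathcal T)\le\frac Tb\,P(B_n\cap\{\text{the guess is wrong}\}).\tag{1}$$

*Part 1.* Use the best guess from her own payoffs and sum (1) over $n$. Without messages, every learner behaves like the first, and a union bound gives the same result.

*Part 2.* Let $\pi_v$ be the prior probability of curve $v$, and let $\mathcal L(v)$ be the product of the normal densities under $v$ of all payoffs so far. The learner guesses according to a curve that maximizes $\pi_v\mathcal L(v)$.

Take $v$ and $v'$ on opposite sides of $\mathcal T$. Under $v$, the process
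$$\big(\mathcal L(v')/\mathcal L(v)\big)^{1/2}\exp\Big(\tfrac18\sum(v_i-v_i')^2\Big)$$
is a nonnegative martingale starting at one. The sum runs over all trials made so far, and $i$ is the trial number.

Suppose the $r$th learner to complete $k$ trials selects $v'$. The martingale is then at least $(\pi_v/\pi_{v'})^{1/2}e^{r\Delta^2/8}$. By the maximal inequality, this has probability at most $(\pi_{v'}/\pi_v)^{1/2}e^{-r\Delta^2/8}$ under $v$. The events $B_n$ are disjoint, so
$$\sum_nP(B_n\cap\{\text{the guess is wrong}\})\le\sum_{v,v'}\sqrt{\pi_v\pi_{v'}}\sum_{r\ge1}e^{-r\Delta^2/8}\le\frac{\nu}{e^{\Delta^2/8}-1}.$$
Now apply (1).

*Part 3.* Use the guess from part 1, and apply (R1) to $\{\tau_n>k\}\cap G$. This gives
$$0\le-b\,P(B_n\cap G\cap\mathcal T)+T\,P(G\setminus\mathcal T)+T\,P(\mathcal T\setminus A_n).$$
The last probability is $P_{n-1}$. Hence $P_n-P_{n-1}\le(T/b)(\rho+P_{n-1})$, which says that $P_n+\rho\le(1+T/b)(P_{n-1}+\rho)$. Iterate from $P_0=0$. ∎

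## Appendix B: The First Phase

Under the assumptions of Theorem 3, put
$$\delta=\frac{g\varepsilon}{8T},\qquad M=\max\{m,\lceil16T^2/\varepsilon^2\rceil\}.$$

**Lemma 2.** *There is a scheme for the first $dM$ learners after which the keeper holds either a label $j\in\{0,\dots,d\}$ or no label. The probabilities $a_0(u,j)$ of holding $j$, given $u$, satisfy*
$$\sum_ja_0(u,j)\le\eta,\qquad\sum_jE[a_0(u,j)(S_j+T)]\ge\eta\,(V_d+T-\varepsilon/2).$$
*Here $\eta\le1/2$ is a constant with $\log(1/\eta)=O\big(T^4M\log(T/(g\varepsilon))\big)$.*

*Proof.* Set
$$L=2dM+\sqrt{2dM\log(2T/\delta)},\qquad c=\tfrac13e^{-(1+L/M)^2}.$$
For each $t<d$, choose a plan $\sigma_t$ at $t$ and a set $F_t\subseteq\mathbb R^t$ such that
$$E\big[(S_{\sigma_t}-S_t)1\{Z^t\in F_t\}\big]\ge g/2.\tag{2}$$

*The ledger.* There are $d$ stages, numbered $k=0,\dots,d-1$, with $M$ learners each. During stage $k$ the keeper maintains a ledger, which is either live or permanently dead. It starts live and empty. For each $i\le k$, a live ledger contains the sum $s_i$ of $\ell_i$ payoffs from trial $i$. The counts $\ell_i$ are deterministic and lie in $[M,dM]$.

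Given $u$, the *ideal law* makes the $s_i$ independent $N(\ell_iu_i,\ell_i)$ variables. Write $f_u(s)$ for its density. The *box* is the set where $|s_i|\le L-\ell_i$ for all $i$. A sum can leave the box only by deviating from its mean by more than $L-2dM$. By the normal tail bound, the box has ideal probability at least $1-\delta$ for every $u$.

Suppose the current learner has made $t\le k$ trials, with payoffs $x$. We maintain the invariant
$$P(\text{live},\,ds,\,dx\mid u)=w\,f_u(s)\,1_{\rm box}(s)\,ds\cdot2^{-t}1_{[-1,1]^t}(x)\,dx,\tag{3}$$
where $w$ is a constant that does not depend on $u$. Initially $w=1$. The keeper leads her through trial $t+1$ in up to three steps.

*Step 1: tilt.* For each $i\le t$, the keeper adds independent $N(0,1/m-1/\ell_i)$ noise to $s_i/\ell_i$. Call the resulting vector $Z$. Under the ideal law, $(u,Z)$ is distributed as $(u,Z^t)$. If $Z\notin F_t$, the ledger survives with probability $\delta$. Otherwise it survives for sure. The keeper says "go on" if the ledger is live and is silent otherwise.

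By (3), a learner who hears "go on" learns nothing about $u$ from $x$. Her expected gain from $\sigma_t$ is a positive multiple of
$$E_{\rm ideal}\big[(S_{\sigma_t}-S_t)\,1_{\rm box}\,(1\{Z\in F_t\}+\delta\,1\{Z\notin F_t\})\big].$$
By (2), this is at least $g/2-2T\delta>0$. By (R2), she makes the trial.

*Step 2: cancel the tilt.* After she has decided, the ledger survives with probability $\delta$ if $Z\in F_t$, and for sure otherwise. Steps 1 and 2 together multiply the right side of (3) by the constant $\delta$.

*Step 3: neutralize her payoff.* This step applies if $i=t+1\le k$. Let $y$ be her new payoff, $\ell=\ell_i$, and $s'=s_i+y$. Write $\varphi_\ell$ for the $N(0,\ell)$ density. Then
$$\varphi_\ell(s_i-\ell u_i)\,\varphi_1(y-u_i)=\varphi_{\ell+1}\big(s'-(\ell+1)u_i\big)\,\psi(y\mid s'),$$
where $\psi(\cdot\mid s')$ is the normal density with mean $s'/(\ell+1)$ and variance $\ell/(\ell+1)$. It does not involve $u$.

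The ledger dies unless $|y|\le1$ and $|s'|\le L-\ell-1$. In that region $\psi(y\mid s')\ge c$, and the ledger survives with probability $c/\psi(y\mid s')$. The keeper replaces $(s_i,\ell_i)$ by $(s',\ell+1)$.

The two inequalities imply $|s_i|\le L-\ell$, so the old box imposes no further restriction. Thus (3) holds for $t+1$, with $w$ multiplied by a further factor $2c$.

*Completing a stage.* If $t=k$, the keeper sets her new payoff aside and sends her no more advice. Integrating out $x$ restores (3) for the next learner.

The payoffs set aside do not affect the ledger during the stage. Given $u$, they are therefore independent $N(u_{k+1},1)$ variables, independent of the ledger. At the end of the stage, the keeper enters their sum as $s_{k+1}$, with $\ell_{k+1}=M$. The ledger dies if $|s_{k+1}|>L-M$. This gives (3) for the next stage. Each count rises by $M$ per stage, so none exceeds $dM$.

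*The label.* Let $\eta$ be the final value of $w$. At most $d^2M$ trials were led, so $(\delta c)^{d^2M}\le\eta\le\delta$. Since $\log(1/c)=O(T^2\log(T/\delta))$, the stated bound on $\log(1/\eta)$ follows.

If the ledger is live, the keeper holds a label $j$ that maximizes $\sum_{i\le j}s_i/\ell_i$. By (3), $\sum_ja_0(u,j)\le\eta$. Also,
$$\max_{k\le d}S_k-S_j\le\sum_{i\le d}|s_i/\ell_i-u_i|.$$
The right side has ideal expectation at most $T/\sqrt M\le\varepsilon/4$. Because $0\le S_j+T\le2T$, restricting to the box loses at most another $2T\delta\le\varepsilon/4$. ∎

## Appendix C: Proof of Theorem 3

Put $K=d+1$ and $\Lambda=\log(1/\eta)$, and let
$$\gamma=\frac{\varepsilon}{4(4K+2)T},\qquad R=\lceil128K^2T^2\Lambda^2/\varepsilon^2\rceil,\qquad p_t=\eta(1+\gamma)^t.$$
Let $t^*$ be the last $t$ with $p_t\le1$. Then $t^*\le2\Lambda/\gamma$ and $p_{t^*}\ge1-\gamma$.

*The second phase.* After the first phase come rounds $t=0,\dots,t^*-1$. Each round has $K$ groups of $R$ learners, numbered $0,\dots,d$. A learner gets a message only before her first decision.

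- If the keeper holds a label, it is sent to everyone in the round and retained.
- If not, the keeper runs a *test* with probability $q_t=\gamma p_t/(1-p_t)\le1$. In a test, each member of group $j$ is sent label $j$. At the end of the round, the keeper adopts the label of a group with the highest average total payoff.
- Otherwise the keeper is silent.

After the last round, every learner is sent the keeper's label, if there is one.

*Beliefs.* Let $a_t(u,j)$ be the probability of holding $j$ at the start of round $t$, given $u$. Both $1-\sum_ja_t(u,j)$ and $1-p_t$ are multiplied by $1-q_t$ in round $t$. Hence
$$1-\sum_ja_t(u,j)=\omega(u)(1-p_t),\qquad\omega(u)=\frac{1-\sum_ja_0(u,j)}{1-\eta}\in[1,2].$$
In particular, $\sum_ja_t(u,j)\le p_t$, and a test has probability $\gamma p_t\,\omega(u)$ given $u$.

For a stopping rule $\beta$ based on a learner's own payoffs, put
$$J_\beta(u)=T+E[S_\beta\mid u]\in[0,2T].$$
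A member of group $j$ who is sent label $j$ has a posterior proportional to the prior times $a_t(u,j)/p_t+\gamma\omega(u)$. All such learners therefore use the same rule $\beta_j$, and it attains the $j$th maximum in
$$\Phi_t=\sum_j\max_\beta E\big[(a_t(u,j)/p_t+\gamma\omega(u))\,J_\beta(u)\big].$$
By Lemma 2, $\Phi_0\ge V_d+T-\varepsilon/2$.

*The potential barely falls.* The argument alternates between improving rules and improving labels, as in Lloyd's (1982) algorithm. Let $z_t(u,j)$ be the probability that group $j$ wins a test, given $u$.

Given $u$, a learner's total payoff has second moment at most $2T^2$. Each group average thus has expected absolute error at most $T\sqrt{2/R}$. The winner's shortfall is at most the sum of the $K$ absolute errors. Therefore, for every $u$,
$$\sum_jz_t(u,j)J_{\beta_j}(u)\ge\max_jJ_{\beta_j}(u)-\xi,\qquad\xi=KT\sqrt{2/R}\le\frac{\varepsilon}{8\Lambda}.\tag{4}$$
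The label probabilities evolve according to
$$\frac{a_{t+1}}{p_{t+1}}=\frac{a_t}{p_t}+\frac{\gamma}{1+\gamma}\Big(\omega z_t-\frac{a_t}{p_t}\Big).$$
Inserting the rules $\beta_j$ of round $t$ into $\Phi_{t+1}$ gives
$$\Phi_{t+1}-\Phi_t\ge\frac\gamma{1+\gamma}\,E\Big[\omega\sum_jz_tJ_{\beta_j}-\sum_j\frac{a_t}{p_t}J_{\beta_j}\Big]\ge-\gamma\xi.$$
The last step uses (4), $\omega\ge1$, $J\ge0$ and $\sum_ja_t/p_t\le1$. Summing over the rounds,
$$\Phi_{t^*}\ge\Phi_0-2\Lambda\xi\ge V_d+T-3\varepsilon/4.$$

*Later learners.* Let
$$W=p_{t^*}^{-1}\sum_j\max_\beta E[a_{t^*}(u,j)J_\beta(u)].$$
Then $\Phi_{t^*}-4KT\gamma\le W\le2T$. A later learner responds optimally to each label, and $S_{\tau_n}+T\ge0$ when there is no label. Hence
$$E[S_{\tau_n}]+T\ge p_{t^*}W\ge W-2T\gamma\ge\Phi_{t^*}-(4K+2)T\gamma\ge V_d+T-\varepsilon.$$
The two phases use $dM+t^*KR=O(TM+T^7\Lambda^3/\varepsilon^3)$ learners. With Lemma 2, this is the stated bound.

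*Assumption 2 holds when $d\le D$.* Measure the distance between two plans at $k$ by the probability that they disagree under independent standard normal payoffs. The set of plans is separable in this distance. By the Cauchy–Schwarz inequality, the probability of disagreement under any curve is at most $e^{T/2}$ times the square root of the distance. Thus $C_k$ is a supremum over a fixed countable set of plans.

If $k$ is not a wall, one of these plans makes $f(u^k)=E[S_\sigma-S_k\mid u^k]$ positive with positive probability. Construct $Z^k$ from the first $m$ of an infinite sequence of runs. The averages are sufficient, and the whole sequence determines $u^k$. Martingale convergence then gives $E[f(u^k)\mid Z^k]\to f(u^k)$ in $L^1$. Hence $g_k(m)>0$ for all large $m$. A single $m$ serves for the finitely many $k<d$. ∎

## Appendix D: Proofs of Corollary 2 and Theorem 4

**Proof of Corollary 2.** For $k\ge1$, take the plan that makes exactly one more trial, and use it when the first coordinate of $Z^k$ exceeds $\mu/2$. In either of the two cases in the statement, this test errs with probability at most $\zeta=e^{-m\mu^2/8}\le\pi\mu/2$. Hence
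$$g_k(m)\ge\pi\mu(1-\zeta)-(1-\pi)\zeta\ge\pi\mu/2.\qquad∎$$

**Proof of Theorem 4.** Consider the rule that makes $r=\lceil\sqrt T\rceil$ trials and continues to the end if their average exceeds $-2/5$. It mistakes whether the curve is Flat with probability at most $e^{-0.18r}$, so it earns at least $T/15-O(\sqrt T)$. Every learner can use this rule under every scheme. In particular, $g_0\ge1$ for large $T$.

*Parts 1 and 2.* Apply Theorem 1 to the trap "not Flat" at $k=h$. In both cases $P_N$ is exponentially small for the stated range of $N$. This proves the claims about Late Bloomer.

Inside the trap, a learner who stops by trial $h$ has $S_{\tau_n}\le0$. So for $n\le N$,
$$T/15-O(\sqrt T)\le E[S_{\tau_n}]\le\tfrac1{15}E[\tau_n\mid\text{Flat}]+TP_N.$$
Thus $E[T-\tau_n\mid\text{Flat}]=O(\sqrt T)$. By Markov's inequality, $P(\tau_n<h\mid\text{Flat})=O(T^{-1/2})$.

Now let $B$ be the event that $h\le\tau_n<T$ and her first $h$ payoffs average more than $-2/5$. On $B$ she could have continued to the end instead of stopping. Optimality therefore gives
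$$\tfrac15P(B\cap\text{Flat})\le T\,P(B\setminus\text{Flat})\le Te^{-0.009T}.$$
Under Flat, that average is at most $-2/5$ with probability at most $e^{-0.009T}$. Combining these bounds, $P(\tau_n<T\mid\text{Flat})=O(T^{-1/2})$.

*Part 3.* Corollary 2 applies with $\pi=1/3$ and $\mu=1/5$, so $m$ and $g$ are constants. After polynomially many learners, $E[\max_kS_k-S_{\tau_n}]\le\varepsilon$. The quantity inside the expectation is nonnegative. It is at least $1/5$ if Flat or Late Bloomer is not kept, and each of these curves has probability $1/3$. Each is therefore dropped with conditional probability at most $15\varepsilon$.

*Part 4.* The stated event requires $P_N\ge1/6$. By part 3 of Theorem 1, $e^{-0.009T}(1+T)^N\ge1/6$. Hence $N\ge(0.009T-\log6)/\log(1+T)$. ∎
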